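# A Square-Root Law for the Genie-Aided Gap in Non-Linear Function Computation Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-linear function computation broadcast, one message must let each of $K$ users compute a function of the datasets with the help of its side information. Malak, Kumar and Deylam Salehi bounded the optimal rate from above by a graph-based scheme, and from below by a regularized clique entropy and a genie-aided bound $R_{\mathrm G}$. They asked for a single-letter form of the clique bound, and for the gap between the scheme and $R_{\mathrm G}$ for general $K$.

We prove that the regularized clique entropy equals $R_{\mathrm G}$ for every finite source. We then study the binary model, in which each user holds one dataset bit and requests one bit, and the datasets may be dependent. There the gap is at most $\sqrt{2KR_{\mathrm G}}$. Among binary instances with $R_{\mathrm G}\le\gamma$, the worst gap is $(1+o(1))\sqrt{2K\gamma}$ whenever $\log K\ll\gamma\ll K$. No other coding scheme guarantees a rate of smaller order: for large $K$ and $10\log K\le\gamma\le K$, some such instance requires rate at least $\sqrt{K\gamma}/100$. Finally, with arbitrarily many dependent datasets, arbitrary side-information sets and $\mathbb F_q$-valued demands, the supremum of the gap is exactly $K-1$ symbols, even if the scheme is replaced by an optimal code.

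**Index Terms.** Computation broadcast, graph entropy, clique entropy, genie-aided bound, leakage-resilient secret sharing.

## I. Introduction

A server can often shorten a broadcast by exploiting data that its users already hold. This principle underlies index coding, coded caching and coded distributed computing. When the users request arbitrary functions of the data, the problem is called non-linear function computation broadcast (NFCB) [1]. Its optimal rate $R^*$ is unknown in general, so schemes are judged against computable lower bounds. We determine how far apart the standard bounds can be, and show that in the worst case better coding cannot reduce the order of this distance.

### A. Known Bounds and Gaps

*1) Two users.* Sun and Jafar [2] showed that the genie-aided bound is tight for two-user linear problems. They also gave a non-linear instance with bound $2$ and optimal rate $4-\log 3$. Ravi and Dey [3] proved tightness for two users who each hold one of two binary datasets.

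*2) Linear demands and index coding.* Yao and Jafar [4] determined the generic rate of symmetric linear problems with many users over large fields. In index coding, the genie-aided bound is the maximum acyclic induced subgraph bound. Blasiak, Kleinberg and Lubetzky [5] showed that $R^*$ can exceed it by a factor of order $K^{0.139}$, using large side-information sets. This is the largest published ratio known to us.

*3) Graph bounds for $K$ users.* Building on graph entropy [6], [7], the authors of [1] gave a single-letter achievable rate $R_{\mathrm{SI}}$, a regularized clique-entropy converse, and the $K$-user genie-aided bound $R_{\mathrm G}$. For the binary model they report a worst-case gap $\Delta=R_{\mathrm{SI}}-R_{\mathrm G}$ of $0.5$ bits at $K=3$ and at most $1$ bit at $K=4$. They leave open the evaluation of the clique converse and the gap for general $K$. Their response-profile converse is an optimization over block encodings, and our negative results do not concern it.

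*4) Leakage-resilient sharing.* Our hard instances use an idea from cryptography. Inner-product extractors [8] split a secret into two shares so that short functions of the separate shares reveal almost nothing about it [9]. Goyal and Kumar [10] built $2$-out-of-$K$ schemes with this property, and Nielsen and Simkin [11] bounded the share size of leakage-resilient schemes from below. We need two further properties: an estimate that holds at every blocklength, and a way to give each user only one bit.

### B. Contributions

- For every finite instance, the regularized clique entropy equals $R_{\mathrm G}$ (Theorem 2).
- With $\mathbb F_q$-valued demands and no restriction on the datasets or side-information sets, both $\Delta$ and $R^*-R_{\mathrm G}$ have supremum $K-1$ symbols (Theorem 3). The ratio $R^*/R_{\mathrm G}$ approaches its largest possible value $K$.
- In the binary model, $\Delta\le\sqrt{2KR_{\mathrm G}}$ (Theorem 1). With dependent datasets, the constant $\sqrt2$ is sharp under the constraint $R_{\mathrm G}\le\gamma$ when $\log K\ll\gamma\ll K$ (Theorem 5).
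- For large $K$ and $10\log K\le\gamma\le K$, the worst *optimal* rate among binary instances with $R_{\mathrm G}\le\gamma$ is $\Theta(\sqrt{K\gamma})$ (Theorems 1 and 4).
- For independent uniform bits and random Boolean demands, $\Delta=K/2+O(\log K)$ with high probability (Proposition 1). Over all binary instances, the worst gap lies between $0.527K$ and $0.633K$ for large $K$ (Proposition 2). We do not determine this last constant.

### C. Organization

Section II defines the model. Section III bounds the achievable rate in terms of $R_{\mathrm G}$. Section IV evaluates the clique converse and develops a converse based on guessing. Section V proves the gap theorems, Section VI gives two examples, and Section VII concludes.

**Notation.** Logarithms and entropies are in base $2$ unless stated otherwise. We write $[K]=\{1,\dots,K\}$ and $x^+=\max(x,0)$. The binary entropy function is $h(\cdot)$.

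## II. System Model

The source $X=(X_1,\dots,X_N)\in\mathbb F_q^N$ has an arbitrary distribution. User $i\in[K]$ holds a subtuple $S_i=s_i(X)$ and requests $f_i=f_i(X)\in\mathbb F_q$. The sender maps $n$ i.i.d. copies $X^n$ to a message $M_n$, and user $i$ estimates $f_i^n$ from $(M_n,S_i^n)$. The rate $R^*$ is the infimum of $\limsup_n H(M_n)/n$ over code sequences whose block error probability tends to zero.

These definitions apply equally when $s_i$ and $f_i$ are arbitrary functions of a finite source. We call this a *finite instance*.

**Definition 1 (Binary model).** An instance is *binary* if $q=2$, $N=K$ and $S_i=X_i$ for all $i$. Dependent datasets and constant demands are allowed.

**Definition 2 (Graph quantities [1]).** The broadcast graph $G_{\mathrm B}$ has the support of $X$ as its vertex set. It joins $x$ and $x'$ if $s_i(x)=s_i(x')$ and $f_i(x)\ne f_i(x')$ for some $i$. The block graph $G_{\mathrm B}^{(n)}$ is the broadcast graph of $(X^n,\{S_i^n\},\{f_i^n\})$. Set
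$$H_\kappa=\min_W I(X;W),\qquad R_{\mathrm{SI}}=\min_W\max_i I(X;W\mid S_i),\qquad H_\omega(G_{\mathrm B},X)=\max_{W'}H(X\mid W').$$
Here $W$ ranges over random independent sets containing $X$, and $W'$ over random cliques containing $X$.

For every such $W$, the demand $f_i$ is a function of $(W,S_i)$.

**Definition 3 (Genie-aided bound [1], [2]).** For a sequence $\sigma$ of distinct users, let
$$C_k=(S_{\sigma(1)},\dots,S_{\sigma(k)},f_{\sigma(1)},\dots,f_{\sigma(k-1)}),\qquad g_\sigma=\sum_k H(f_{\sigma(k)}\mid C_k).$$
Then $R_{\mathrm G}$ is the maximum of $g_\sigma$ over all orders of the $K$ users.

By [1, Proposition 1 and Corollary 1],
$$R_{\mathrm G}\le R^*\le R_{\mathrm{SI}}\le H_\kappa. \tag{1}$$
The *gap* is $\Delta=R_{\mathrm{SI}}-R_{\mathrm G}$. In the binary model $I(X;W\mid X_i)\ge I(X;W)-1$, so
$$R_{\mathrm{SI}}\ge H_\kappa-1. \tag{2}$$
Since $C_{j+1}$ contains $(C_j,f_{\sigma(j)})$, every random variable $V$ satisfies the telescoping bound
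$$\sum_{j\ge k} I(V;f_{\sigma(j)}\mid C_j)\le H(V\mid C_k). \tag{3}$$
In particular, if the demands from position $k$ onward are functions of $V$, their terms in $g_\sigma$ sum to at most $H(V\mid C_k)$.

## III. Achievability

We start with a conditional form of Körner's subadditivity of graph entropy [6].

**Lemma 1.** *For every finite instance and every function $V=v(X)$,*
$$H_\kappa\le H(V)+\sum_i H(f_i\mid S_i,V).$$

*Proof of Lemma 1.* Given $X$, build independently for each $i$ a table $U_i$, indexed by the values $s$ with $\mathbb P(S_i=s\mid V)>0$. Put $U_i(S_i)=f_i$, and draw every other entry $U_i(s)$ independently from $P_{f_i\mid S_i=s,V}$.

Given $V$, the table is independent of $S_i$. It depends on $X$ only through $(V,S_i,f_i)$. Hence $I(X;U_i\mid V)=H(f_i\mid S_i,V)$.

The vertices $x$ with $v(x)=V$ and $f_i(x)=U_i(s_i(x))$ for all $i$ form an independent set $W$ containing $X$. The tables are independent given $X$, so $I(X;W)\le H(V)+\sum_i I(X;U_i\mid V)$. ∎

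**Theorem 1.** *If a finite instance has $H(S_i)\le c$ for all $i$, where $c>0$, then*
$$H_\kappa\le R_{\mathrm G}+\sqrt{2cKR_{\mathrm G}}.$$
*In the binary model, $\Delta\le\min\{\sqrt{2KR_{\mathrm G}},\,K-\lfloor K/e\rfloor\}$.*

*Proof of Theorem 1.* Build an order greedily, choosing $\sigma(k)$ to maximize $\eta_k=H(f_{\sigma(k)}\mid C_k)$. Let $V_k$ collect the side information and demands of the first $k$ users. Then $H(V_k)\le kc+\sum_{j\le k}\eta_j$. Put $u_k=H_\kappa-kc-\sum_{j\le k}\eta_j$. Lemma 1 and the greedy choice give
$$u_k\le (K-k)\eta_{k+1}\quad(0\le k<K),\qquad u_K\le0. \tag{4}$$
Let $D=H_\kappa-R_{\mathrm G}\ge0$. Then $D-kc\le u_k$ for all $k$. Thus $D\le Kc$ and
$$KR_{\mathrm G}\ge K\sum_{k=1}^K\eta_k\ge\sum_{k=0}^{K-1}(D-kc)^+\ge\frac{D^2}{2c}.$$

In the binary model, take $c=1$ and note that $u_0\le H(X)\le K$. For $k<K-1$, the identity $u_{k+1}=u_k-\eta_{k+1}-1$ and (4) give
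$$\frac{u_{k+1}}{K-k-1}\le\frac{u_k}{K-k}-\frac1{K-k-1}.$$
Summing yields $u_k/(K-k)\le1-\ln\frac K{K-k}$. For $K\ge3$, choose $k=K-\lfloor K/e\rfloor$. Then $u_k\le0$, so $D\le k$. For $K\le2$, use $D\le K$. Finally, $\Delta\le D$ by (1). ∎

## IV. Converse Bounds

### A. The Regularized Clique Entropy

**Theorem 2.** *For every finite instance there is a constant $c_1$ such that, for all $n\ge1$,*
$$nR_{\mathrm G}\le H_\omega(G_{\mathrm B}^{(n)},X^n)\le nR_{\mathrm G}+c_1\sqrt n+\log K!.$$
*Hence $\frac1nH_\omega(G_{\mathrm B}^{(n)},X^n)\to R_{\mathrm G}$.*

The upper bound rests on a Kraft-type inequality. For an order $\sigma$ and a vertex $x$, define
$$w_\sigma(x)=\prod_k\mathbb P\big(f_{\sigma(k)}=f_{\sigma(k)}(x)\,\big|\,C_k=C_k(x)\big),\qquad w(x)=\min_\sigma w_\sigma(x).$$
Note that $\mathbb E[-\log w_\sigma(X)]=g_\sigma$.

**Lemma 2.** *Every clique $\mathcal Q$ of $G_{\mathrm B}$ satisfies $\sum_{x\in\mathcal Q}w(x)\le K!$.*

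*Proof of Lemma 2.* We use induction on $K$. If $K=0$, then $w=1$ and $|\mathcal Q|\le1$. Otherwise fix $x_0\in\mathcal Q$. Every element of $\mathcal Q$ agrees with $x_0$ on the side information of some user. So $\mathcal Q$ is covered by the sets
$$\mathcal Q_{i,y}=\{x\in\mathcal Q: s_i(x)=s_i(x_0),\ f_i(x)=y\}.$$
User $i$ creates no edge inside $\mathcal Q_{i,y}$. If this set is nonempty, it is therefore a clique for the other $K-1$ users, with the source conditioned on $S_i=s_i(x_0)$ and $f_i=y$.

Let $w'$ be the weight function of that instance. Minimizing only over orders that begin with $i$ gives $w(x)\le\mathbb P(f_i=y\mid S_i=s_i(x_0))\,w'(x)$ on $\mathcal Q_{i,y}$. Apply the induction hypothesis and sum over $y$ and $i$. ∎

*Proof of Theorem 2.* For any random clique $W'$ containing $X$, Jensen's inequality and Lemma 2 give
$$\mathbb E\log\frac{w(X)}{P(X\mid W')}\le\log\mathbb E\sum_{x\in W'}w(x)\le\log K!.$$
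Thus $H(X\mid W')\le\mathbb E\max_\sigma[-\log w_\sigma(X)]+\log K!$.

Apply this to the block instance. There $-\log w_\sigma(X^n)$ is a sum of $n$ i.i.d. variables with mean $g_\sigma$ and finite variance $v_\sigma$. By Cauchy–Schwarz, the expected maximum is at most $nR_{\mathrm G}+(n\sum_\sigma v_\sigma)^{1/2}$. This proves the upper bound.

For the lower bound we use functional representation (see [14]). Relabel the users so that the identity order attains $R_{\mathrm G}$, and write $Y_k=(S_k,f_k)$. For each $k$ and each possible history $y_{<k}$, draw $\Xi_k(y_{<k})\sim P_{S_k\mid Y_{<k}=y_{<k}}$. For each possible full history $y$, draw $\Xi_{K+1}(y)\sim P_{X\mid Y=y}$. Let $\Xi$ collect these independent draws.

Now, for $k=1,\dots,K$, set $S_k=\Xi_k(Y_{<k})$ and draw $f_k$ afresh from $P_{f_k\mid Y_{<k},S_k}$. Finally set $X=\Xi_{K+1}(Y)$, which has the correct law. Let $W'$ be the support of $X$ given $\Xi$.

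Given $\Xi$, the variable $X$ and the tuple $(f_1,\dots,f_K)$ determine each other. Two distinct points of $W'$ therefore have a first index $k$ at which their demands differ. They share $Y_{<k}$, and hence $S_k$, so they are adjacent. Thus $W'$ is a clique, and
$$H(X\mid W')\ge H(X\mid\Xi)=\sum_kH(f_k\mid f_{<k},\Xi)=\sum_kH(f_k\mid Y_{<k},S_k)=R_{\mathrm G}.$$
The block instance has genie-aided bound $nR_{\mathrm G}$, so the same argument applied to it completes the proof. ∎

**Remark 1.** By [1, Lemma 1], the vanishing-error clique converse also equals $R_{\mathrm G}$. In [1, Example 1], the normalized clique entropies $1.417,1.364,\dots$ therefore converge to $3/4+h(1/4)/2\approx1.156$.

### B. A Converse Based on Guessing

Let $\delta_n$ be the best probability that all users are correct with no broadcast:
$$\delta_n=\max_{\phi_1,\dots,\phi_K}\mathbb P\big(\phi_i(S_i^n)=f_i^n\text{ for all }i\big).$$

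**Lemma 3.** *If $\delta_n\le2^{-n\rho}$ for all $n$, then $R^*\ge\rho$.*

*Proof of Lemma 3.* Let $E$ be the event that a given code decodes correctly. Fixing the message turns the decoders into guessing functions, so $\mathbb P(M_n=m,E)\le\delta_n$ for every $m$. Hence
$$H(M_n)\ge\mathbb P(E)H(M_n\mid E)\ge\mathbb P(E)\log\frac{\mathbb P(E)}{\delta_n}.$$
Divide by $n$ and let $\mathbb P(E)\to1$. ∎

We now construct side information that is decisive when two users pool it, but almost useless for separate guessing.

**Definition 4 (Tree instance).** Take a rooted tree with $J$ leaves in which every internal node $u$ has two children, $u0$ and $u1$. The leaves $v$ carry independent uniform symbols $F_v\in\mathbb F_q^\ell$. For a node $u$, let $F_u\in\mathbb F_q^{d_u}$ concatenate the leaf symbols below it.

For each internal $u$, fix an integer $b_u\ge d_u$ and a surjective $\mathbb F_q$-linear map $\Pi_u:\mathbb F_{q^{b_u}}\to\mathbb F_q^{d_u}$. Draw $a_{u0},a_{u1}\in\mathbb F_{q^{b_u}}$ and $y_{u0}\in\mathbb F_q^{d_u}$ uniformly, independently of each other and of all other draws. Define $y_{u1}$ by
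$$y_{u0}+y_{u1}+\Pi_u(a_{u0}a_{u1})=F_u. \tag{5}$$
The *share* of a non-root node $w$ is $A_w=(a_w,y_w)$. There is one user at each leaf $v$. It requests $F_v$ and holds the shares on the path from $v$ to the root, including $A_v$.

By (5), the shares of the two children of $u$ determine $F_u$. The next proof uses the character estimate behind inner-product extractors [8]. As in direct product theorems [12], it handles all blocklengths through the multiplicativity of the spectral norm.

**Lemma 4.** *For every tree instance and every $n$,*
$$\delta_n\le\Big[q^{-J\ell}\prod_{u\ \mathrm{internal}}\big(1+q^{d_u-b_u/2}\big)\Big]^n.$$

*Proof of Lemma 4.* We use induction on the tree. A single leaf has no side information, so $\delta_n=q^{-n\ell}$.

Otherwise consider the root, and drop the subscript $u$. For $c\in\{0,1\}$, let $Z_c$ be the source of the tree instance rooted at child $c$. It consists of the leaf symbols of that subtree and the shares strictly below that child. Let $\delta_n^{(c)}$ be the guessing probability of that instance. The variables $Z_0$ and $Z_1$ are independent. By zero-padding, write $F=\widetilde F_0+\widetilde F_1$, where $\widetilde F_c$ is a function of $Z_c$.

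Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. Given $(Z_0,Z_1)$, the density of $(A_0,A_1)$ with respect to the uniform law is
$$q^d\,\mathbf 1\{y_0+y_1+\Pi(a_0a_1)=F\}=\sum_{\lambda\in\mathbb F_q^d}\chi\big(\lambda\cdot\Pi(a_0a_1)\big)\prod_{c=0}^1\chi\big(\lambda\cdot(y_c-\widetilde F_c)\big).$$
Fix the guessing functions. Let $E_c(Z_c^n,A_c^n)$ indicate that all users in subtree $c$ are correct. The success probability equals
$$\sum_{\lambda_1,\dots,\lambda_n}\mathbb E_{a_0^n,a_1^n}\Big[\alpha_0(a_0^n)\,\alpha_1(a_1^n)\prod_{t=1}^n\chi\big(\lambda_t\cdot\Pi(a_{0,t}a_{1,t})\big)\Big], \tag{6}$$
where, for the given $\lambda_1,\dots,\lambda_n$,
$$\alpha_c(a_c^n)=\mathbb E_{y_c^n,Z_c^n}\Big[E_c(Z_c^n,A_c^n)\prod_{t=1}^n\chi\big(\lambda_t\cdot(y_{c,t}-\widetilde F_{c,t})\big)\Big].$$
In these expectations, $a_0^n,a_1^n,y_0^n,y_1^n$ are uniform, mutually independent, and independent of $(Z_0^n,Z_1^n)$.

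Once $A_c^n$ is fixed, the guessing functions of subtree $c$ are valid guessing functions for the smaller instance. Therefore $|\alpha_c|\le\delta_n^{(c)}$ pointwise.

For $\lambda\ne0$, the map $z\mapsto\chi(\lambda\cdot\Pi(z))$ is a nontrivial additive character of $\mathbb F_{q^b}$. The matrix $q^{-b}[\chi(\lambda\cdot\Pi(aa'))]_{a,a'}$ then has orthogonal rows and spectral norm $q^{-b/2}$. For $\lambda=0$ its norm is $1$. Spectral norms multiply under tensor products, so (6) is at most
$$\delta_n^{(0)}\delta_n^{(1)}\big(1+(q^d-1)q^{-b/2}\big)^n.$$
The induction hypothesis finishes the proof. ∎

## V. Additive Gap to the Genie-Aided Bound

### A. General Side Information

**Theorem 3.** *Let $q$ be a prime power, $K\ge2$ and $0<\epsilon<1$, and measure rates in $q$-ary symbols. There is an instance with $N=O(K\log(K/\epsilon))$ possibly dependent datasets in $\mathbb F_q$ and $\mathbb F_q$-valued demands such that*
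$$R_{\mathrm G}=1,\qquad R^*\ge K-\epsilon.$$
*Over all $K$-user instances with $\mathbb F_q$-valued demands and any $N$,*
$$\sup\Delta=\sup(R^*-R_{\mathrm G})=K-1.$$

*Proof of Theorem 3.* Take a tree instance with $K$ leaves, depth $\lceil\log K\rceil$ and $\ell=1$. Set $b_u=2d_u+2t$, where $t=\lceil\log(2K/\epsilon)\rceil$. The datasets are the $\mathbb F_q$-coordinates of all shares, and they determine every demand. Their number is
$$\sum_u2(b_u+d_u)\le6K\lceil\log K\rceil+4tK.$$
Lemmas 3 and 4 give $R^*\ge K-(K-1)\log_q(1+q^{-t})\ge K-\epsilon$.

One user's shares are independent of the leaf symbols, so the first term of every genie sum is $1$. Any later user and the first user together hold the shares of both children of their lowest common ancestor. By (5), these determine the later user's demand. Hence $R_{\mathrm G}=1$.

Conversely, Lemma 1 with constant $V$ gives $H_\kappa\le\sum_iH(f_i\mid S_i)$. Each term is at most $\min(1,R_{\mathrm G})$. So $H_\kappa\le R_{\mathrm G}+K-1$, and also $H_\kappa\le KR_{\mathrm G}$. ∎

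### B. The Optimal Rate in the Binary Model

**Theorem 4.** *For all sufficiently large $K$ and all $\gamma$ with $10\log K\le\gamma\le K$, there is a binary instance with*
$$R_{\mathrm G}\le\gamma,\qquad R^*\ge\frac{\sqrt{K\gamma}}{100}.$$

Taking $\gamma=10\log K$ gives $R^*/R_{\mathrm G}=\Omega(\sqrt{K/\log K})$. Taking $\gamma=K/40000$ gives $R^*-R_{\mathrm G}\ge K/40000$. We have not optimized these constants.

The genie chooses its order after seeing the instance. To remove this advantage, we make the side information depend on a short random seed, using Newman's sampling argument [13].

**Definition 5 (Seeded instance).** Let $Z$ and $\Omega$ be independent finite random variables, and call $\Omega$ the *design*. Let $X_i,f_i$, $i\in[K']$, be bits determined by $(Z,\Omega)$. Let $F$ be an $L$-bit function of $Z$ such that $(X_1,\dots,X_{K'},F,\Omega)$ determines all the demands. Put $\tau=\lceil4\log K'\rceil$, and let $K\ge K'+L+\tau$.

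Given a list of designs $(\omega_\theta)_{\theta\in\{0,1\}^\tau}$, draw a uniform seed $\Theta$ independently of $Z$, and use the design $\omega_\Theta$. The first $K'$ users hold $X_i$ and request $f_i$. The other users request a constant. Of these, $L+\tau$ hold the bits of $F$ and $\Theta$, and the rest hold $0$.

This is a binary instance with $K$ users. The seed is part of the source, so it is drawn anew for each source letter.

**Lemma 5.** *Let $g_\sigma(\omega)$ be the genie sum of the $K'$ users under the fixed design $\omega$. If $\mathbb E\,g_\sigma(\Omega)\le\bar g$ for every order $\sigma$, then some list gives a seeded instance with $R_{\mathrm G}\le\bar g+\tau+1$.*

*Proof of Lemma 5.* Draw the $2^\tau\ge K'^4$ designs independently from the law of $\Omega$. We have $0\le g_\sigma(\omega)\le K'$. By Hoeffding's inequality, the list average of $g_\sigma$ exceeds $\bar g+1$ with probability at most $e^{-2K'^2}<1/K'!$. So some list has average at most $\bar g+1$ for every order.

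Consider any order of all $K$ users. The added users contribute zero, and deleting them from the conditioning can only increase the other terms. For the remaining order $\sigma$,
$$H(f_{\sigma(k)}\mid C_k)=H(f_{\sigma(k)}\mid C_k,\Theta)+I(\Theta;f_{\sigma(k)}\mid C_k).$$
The first terms sum to the list average. By (3), the second terms sum to at most $\tau$. ∎

*Proof of Theorem 4.*

*a) Parameters.* Let $K'$ be the power of two in $(K/4,K/2]$, and put $L_0=\sqrt{\gamma K'/384}$. Let $\ell$ be the least positive integer with $L:=K'\ell2^{-\ell}\le L_0$.

Since $L_0<K'/\sqrt{96}<5K'/32$, we have $\ell\ge6$. Minimality gives $L>L_0/2$. For large $K$ we have $L_0\ge2\log K'$, so $r:=\log K'-\ell\ge1$. Put $J=2^r$ and $m=2^\ell$, so that $K'=Jm$ and $L=J\ell$. For large $K$, also $K'+L+\tau\le K$.

*b) Construction.* Let $Z$ be the source of the tree instance on the complete binary tree of depth $r$, with $q=2$ and $b_u=2d_u$. Let $F$ collect its leaf symbols. A share at depth $j\in[r]$ has $\nu_j=6L2^{-j}$ bits.

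Replace each leaf $v$ by $m$ users $(v,a)$, $a\in\mathbb F_2^\ell$. User $(v,a)$ requests $\mathbf 1\{F_v=a\}$. The design treats the users independently, as follows. With probability $p_j=1/(j(j+1))$, for $j\in[r]$, the user is assigned depth $j$ and a uniformly random linear form on $\mathbb F_2^{\nu_j}$. Its bit is that form evaluated at the depth-$j$ share on its path. With the remaining probability, its bit is $0$.

*c) The optimal rate.* Consider the seeded instance for any list, and fix $\Theta^n$. The bits of the users at leaf $v$ are then functions of the side information of the tree user $v$. If all these users guess correctly, their guesses determine $F_v^n$. So the seeded instance has guessing probability at most that of the tree instance.

By Lemma 4, this probability is at most $2^{-n(J\ell-J+1)}$. Lemma 3 gives
$$R^*\ge J(\ell-1)\ge\frac56L>\frac5{12}\sqrt{\frac{\gamma K}{1536}}>\frac{\sqrt{K\gamma}}{100}.$$

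*d) Recovering one share.* Put $t_j=2\nu_j/p_j$ and $\epsilon_j=(2/e)^{\nu_j}$. Fix a node $w$ at depth $j$ and any $t_j$ users in its subtree. Let $\mathcal N$ be the common kernel of the forms of those among them who were assigned depth $j$.

For a fixed design, the entropy of $A_w$ given these users' bits is at most $\dim\mathcal N\le|\mathcal N|-1$. A fixed nonzero vector lies in $\mathcal N$ with probability $(1-p_j/2)^{t_j}\le e^{-\nu_j}$. The expected residual entropy of $A_w$ is therefore at most $\epsilon_j$.

*e) The genie sum.* We claim that every sequence $\sigma$ of distinct users in the subtree of a node $u$ at depth $j$ satisfies
$$\mathbb E\,g_\sigma(\Omega)\le\ell+\sum_{i=j+1}^r\big(t_i\,h(1/m)+2\epsilon_i\big). \tag{7}$$
We use downward induction on $j$. At a leaf, all demands are functions of one $\ell$-bit symbol, and (3) applies.

At an internal node, let $k^*$ be the first position at which $\sigma$ has included at least $t_{j+1}$ users from the subtree of each child. The demands from position $k^*$ onward are functions of the two children's shares. By (3) and step d), these terms have expected sum at most $2\epsilon_{j+1}$.

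Now consider the positions before $k^*$, or all positions if $k^*$ does not exist. One child accounts for fewer than $t_{j+1}$ of them, and each such term is at most $h(1/m)$. The others form a sequence in the other child's subtree. Delete from their conditioning all users outside that subtree, and apply the induction hypothesis. This proves (7).

*f) Summing the bounds.* We have
$$\sum_it_i\le12L\sum_{i\ge1}i(i+1)2^{-i}=96L.$$
The $\nu_i$ are distinct positive multiples of $6\ell$, so $\sum_i2\epsilon_i<1$. Also $h(1/m)\le2\ell/m=2L/K'$. Apply (7) at the root, and then Lemma 5 with $\tau=4\log K'$. For a suitable list,
$$R_{\mathrm G}\le\frac{192L^2}{K'}+\ell+\tau+2\le\frac\gamma2+5\log K\le\gamma.\qquad∎$$

### C. The Sharp Constant for the Graph-Based Scheme

**Theorem 5.** *Let $\gamma=\gamma(K)$ satisfy $\gamma/\log K\to\infty$ and $\gamma/K\to0$. Over binary $K$-user instances,*
$$\sup\{\Delta:R_{\mathrm G}\le\gamma\}=(1+o(1))\sqrt{2K\gamma}.$$

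*Proof of Theorem 5.* Theorem 1 gives the upper bound. For the lower bound, fix an integer $B\ge2$ and let $K\to\infty$.

*a) Parameters.* Let $m\ge3$ be the least integer such that $(1+3/B)K\ell^2/(2m^2)\le\gamma$, where $\ell=\log m$. Then $m\to\infty$, and by minimality the two sides are asymptotically equal. It follows that $m=o(K)$.

Let $J$ be the largest multiple of $B$ with $J(m+\lceil\ell\rceil)+\lceil4\log K\rceil\le K$. Then $K':=Jm\sim K$, and
$$\frac{J\ell^2}{2m}\sim\frac{\gamma}{1+3/B},\qquad J\ell\sim\sqrt{\frac{2K\gamma}{1+3/B}},\qquad \frac{J\ell}m\to\infty. \tag{8}$$
The last limit uses $\ell\le\log K=o(\gamma)$.

*b) Construction.* Let $Z=F=(F_1,\dots,F_J)$ be uniform on $[m]^J$, written with $J\lceil\ell\rceil$ bits. Group $v\in[J]$ consists of the users $(v,a)$, $a\in[m]$, and user $(v,a)$ requests $\mathbf 1\{F_v=a\}$.

The design divides the groups uniformly at random into $B$ equal layers, indexed modulo $B$. Each user independently picks a uniformly random *target* group $v'$ in the preceding layer and a uniformly random function $\psi:[m]\to\{0,1\}$. Its bit is $\psi(F_{v'})$.

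*c) Graph entropy.* Consider the seeded instance for any list, and let $W$ be any random independent set containing $X$. Given $W$ and $\Theta$, the symbols of one layer determine the bits of the next layer. These determine that layer's demands, and hence its symbols. Writing $F^{(0)}$ for the symbols of layer $0$, we obtain
$$I(X;W)\ge I(F;W\mid\Theta,F^{(0)})=H(F\mid\Theta,F^{(0)})=(1-1/B)J\ell. \tag{9}$$

*d) One term of the genie sum.* Fix an order $\sigma$. Suppose its $k$-th user lies in group $v$, and let $n_k$ count the earlier users whose target is $v$.

Given $y$ random functions and their values at $F_v$, the symbol $F_v$ is uniform on a set of some size $Q$, with $\mathbb E[Q-1]\le2^{\ell-y}$. The conditional entropies of the $m$ demands of group $v$ then sum to
$$Q\,h(1/Q)\le\log Q+(\log e)\mathbf 1\{Q>1\}.$$
By Jensen's and Markov's inequalities, the expectation of this sum is at most
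$$\varphi(y):=(\ell-y)^++3\min\{1,2^{\ell-y}\}.$$
By symmetry, the $m$ demands contribute equally in expectation. So the $k$-th term of $g_\sigma(\Omega)$ has expectation at most $\mathbb E\varphi(n_k)/m$.

*e) The lower tail of $n_k$.* Put $p=B/J$, $\beta=B/\ell$, $z=1-e^{-\beta}$ and $\xi=\beta(1+pm)/2$. By (8), $\xi\to0$. Let $c_w\le m$ count the earlier users in group $w$. The average $\mu$ of $c_w$ over $w\ne v$ is at least $(k-m)^+/J$.

The layer $\Lambda$ following that of $v$ is a uniformly random subset of $[J]\setminus\{v\}$ of size $1/p$. Given the layers, $e^{-\beta n_k}$ has expectation $\prod_{w\in\Lambda}(1-pz)^{c_w}$. For large $K$, the bounds $\beta(1-\beta/2)\le z\le\beta$ give
$$(1-pz)^{c_w}\le1-pzc_w(1-pzm/2)\le1-p\beta(1-\xi)c_w.$$
Maclaurin's inequality says that the expected product over a uniformly random $t$-subset of a list of nonnegative numbers is at most the $t$-th power of their mean. Hence $\mathbb Ee^{-\beta n_k}\le e^{-\beta(1-\xi)\mu}$, and
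$$\mathbb P(n_k\le y)\le\min\big\{1,\ e^{\beta y-\beta(1-\xi)(k-m)/J}\big\}.$$
The right side is nonincreasing in $k$. Bounding its sum by its integral gives
$$\sum_k\mathbb P(n_k\le y)\le m+\frac{J}{1-\xi}\Big(y+\frac1\beta\Big). \tag{10}$$

*f) Summing the bounds.* The function $\varphi$ decreases to zero, so
$$\mathbb E\varphi(n_k)=\sum_{y\ge0}\big(\varphi(y)-\varphi(y+1)\big)\mathbb P(n_k\le y).$$
Moreover $\varphi(0)=\ell+3$ and $\sum_{y\ge1}\varphi(y)\le\ell^2/2+3\ell+5$. By (10),
$$\mathbb E\,g_\sigma(\Omega)\le\Big(1+\frac{J}{(1-\xi)\beta m}\Big)\varphi(0)+\frac{J}{(1-\xi)m}\sum_{y\ge1}\varphi(y)\le\ell+3+\Big(1+\frac2B+o(1)\Big)\frac{J\ell^2}{2m},$$
uniformly in $\sigma$. By Lemma 5 and (8), some seeded instance has $R_{\mathrm G}\le\gamma$ for all large $K$.

Since $\gamma=o(\sqrt{K\gamma})$, relations (2), (8) and (9) give, for this instance,
$$\Delta\ge(1-o(1))\frac{1-1/B}{\sqrt{1+3/B}}\sqrt{2K\gamma}.$$
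As $B$ was arbitrary, the theorem follows. ∎

## VI. Examples with a Linear Gap

The first example shows that a linear gap is typical, even for independent datasets.

**Example 1 (Random demands).** In the binary model, let $X$ be uniform on $\mathbb F_2^K$. Choose $f_1,\dots,f_K$ independently and uniformly among all Boolean functions.

**Proposition 1.** *In Example 1, $|\Delta-K/2|\le2\log K+2$ with probability at least $1-3\cdot4^K/K!$.*

*Proof of Proposition 1.* Every independent set lies in one of the $4^K$ sets $\{x:f_i(x)=u_i(x_i)\text{ for all }i\}$, where $u_i:\mathbb F_2\to\mathbb F_2$. Put $t=\lceil K/2\rceil$. The maps $x\mapsto(x_T,f_T(x))$ with $|T|=t$ have at most $2\cdot4^K$ fibres in total.

Each of these sets and fibres has a binomial size with mean at most $1$. Its size reaches $K$ with probability at most $1/K!$. Assume that all sizes are below $K$.

Then $K-\log K\le H_\kappa\le K$, and $H(X\mid X_T,f_T)\le\log K$ whenever $|T|=t$. Let $T$ be the first $t$ users of any order $\sigma$. By (3), $g_\sigma\le t+\log K$. By the chain rule, $g_\sigma\ge H(f_T\mid X_T)\ge K-t-\log K$. Combine these estimates with (1) and (2). ∎

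Example 1 and the values reported in [1] might suggest that the worst gap is about $K/2$. With dependent datasets it is larger.

**Example 2 (Layers of differences).** Let $F_{j,a}$, for $j\in\mathbb Z_B$ and $a\in[B]$, be independent uniform bits, and put $F_{j,0}=0$. The *role* $(j,a)$ requests $F_{j,a}$ and holds $F_{j-1,a}\oplus F_{j-1,a-1}$. The design assigns the roles to $K'=B^2$ users by a uniformly random bijection. Given the design, the held bits determine all demands, so Definition 5 applies with $L=0$.

**Proposition 2.** *Over binary $K$-user instances, as $K\to\infty$,*
$$\Big(\frac43-\frac{4\pi}{9\sqrt3}-o(1)\Big)K\le\sup\Delta\le\Big(1-\frac1e\Big)K+1.$$

*Proof of Proposition 2.* The upper bound is Theorem 1. For the lower bound, use Example 2 with the largest $B$ satisfying $B^2+\lceil8\log B\rceil\le K$. The layer-by-layer argument for (9) gives $H_\kappa\ge B^2-B$.

A fixed order of users induces a uniformly random order of roles. Represent it by independent uniform arrival times in $[0,1]$, and suppose role $(j,a)$ arrives at time $t$. Its genie term is zero if, for some $a'\ne a$, role $(j,a')$ has arrived and so have all roles holding the consecutive differences between $F_{j,a}$ and $F_{j,a'}$.

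The two sides of $a$ involve disjoint sets of roles. On a side with $c$ positions, the probability $\rho_c$ that no such $a'$ exists satisfies
$$\rho_0=1,\qquad\rho_{c+1}=1-t+t(1-t)\rho_c.$$
Thus $\rho_c\to(1-t)/(1-t+t^2)$ uniformly in $t$. For every order,
$$\frac{\mathbb E\,g_\sigma(\Omega)}{B^2}\le\int_0^1\frac{(1-t)^2}{(1-t+t^2)^2}\,dt+o(1)=\frac{4\pi}{9\sqrt3}-\frac13+o(1).$$
Lemma 5, (2) and $B^2\sim K$ complete the proof. ∎

## VII. Conclusion

The regularized clique converse of [1] coincides with the genie-aided bound. With general side information and dependent datasets, this common bound can fall short of the optimal rate by a factor arbitrarily close to $K$. In the binary model, the graph-based scheme stays within $\sqrt{2KR_{\mathrm G}}$ of it. Under the constraint $R_{\mathrm G}\le\gamma$ with $\log K\ll\gamma\ll K$, this guarantee is asymptotically exact for the scheme, and no code improves it by more than a constant factor in the worst case.

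Two constants remain undetermined. One is the best constant for the optimal rate in Theorem 4. The other is the slope of the worst binary gap, which Proposition 2 places between $0.527$ and $0.633$.
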